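\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathscr S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Herm}{Herm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title[Feedback control of the kinetic limit]{Feedback control of the kinetic limit for stochastic lattice dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

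\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat \cite{HPTT} control the transition kernel of a harmonic lattice by prescribing the coefficients of its conservative noise. We ask what can be achieved when these coefficients may observe the lattice. We consider periodic lattices of any dimension with asymptotically Gaussian initial data, and we act only on the intensity of the nearest-neighbor exchanges. Take any regular, uniformly positive evolution of the Wigner distribution whose collision term conserves energy locally and vanishes linearly at zero wave number. We prove that it is the kinetic limit under a bounded feedback designed for it. In particular, the kernel can be negative or non-symmetric. Energy conservation and an $L^2$ form of the vanishing condition are necessary for all bounded adapted controls of finite range. We also determine the closure of the reachable set: the only constraint is that energy be transported with velocities in the closed convex hull of the group velocities.
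\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A harmonic lattice whose particles exchange momentum at random is a standard substitute for an anharmonic crystal \cite{BBO}. Suppose that the exchanges conserve energy and momentum and have strength $\eps$. Basile, Olla and Spohn \cite{BOS} proved that, on space and time scales $\eps^{-1}$, the Wigner distribution then solves
\begin{equation}\label{kin}
\partial_tW+v(k)\cdot\nabla_xW=F.
\end{equation}
Here $v$ is the group velocity, and the collision term is
\begin{equation}\label{col}
F(t,x,k)=\int_{\T^d}\big(\mathcal K(k,k')W(t,x,k')-\mathcal K(k',k)W(t,x,k)\big)dk'
\end{equation}
with an explicit transition kernel $\mathcal K$ in the case of the chain.

Hannani, Phung, Tran and Tr\'elat \cite{HPTT} made this a control problem. They use exchanges of range $N$, depending on constant parameters $M_N$, and try to obtain a prescribed real kernel. For each $N$ they exhibit a finite-dimensional family of achievable kernels on the chain. In higher dimension they derive the kinetic equation and leave the description of the achievable kernels open. Their earlier work \cite{HPTT0} treats impulsive and feedback controls for a chain with a point thermostat.

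Parameters that are chosen in advance have a limitation which no increase of $N$ removes. They preserve the Gibbs measures, so a lattice in thermal equilibrium stays there. We therefore ask:
\begin{center}
\emph{Which kinetic limits are achievable if the parameter at each site\\ may depend on the observed state of the lattice?}
\end{center}
Such a controller does no work, and it cannot choose the outcome of an exchange. When $N=1$, it only decides how strongly to shake each group of neighbors.

We show that $N=1$ is already enough. The results hold in every dimension, with or without pinning.
\begin{itemize}
\item Let $W$ be regular and uniformly positive, and \emph{define} $F$ by \eqref{kin}. If $F$ conserves energy locally and is $O(|k|)$, together with its derivatives in $(t,x)$, then a bounded feedback has the kinetic limit $W$. Its mean intensity can be taken as small as one likes (Theorem \ref{main}).
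\item For every bounded adapted control of finite range that has the limit $W$, the term $F$ conserves energy locally and $F/|k|\in L^2$ (Theorem \ref{nec}). For smooth targets on the chain, the necessary and the sufficient conditions coincide (Corollary \ref{iff}).
\item A Wigner measure is approximately reachable at time $T$ if and only if its energy density arises from the initial one by displacements in $T\mathcal V$. Here $\mathcal V$ is the closed convex hull of the group velocities (Theorem \ref{reach}).
\end{itemize}
In particular, uniformly positive regular solutions of \eqref{kin}--\eqref{col} are achieved for every continuous real kernel that is $O(\min(|k|,|k'|))$ (Proposition \ref{kernels}). The homogeneous Boltzmann equation of \cite{BOS} can thus be run backwards.

There are three restrictions. The lattice is a periodic box of side $\eps^{-1}$. The initial state is asymptotically Gaussian, which includes thermal equilibrium but is a stronger assumption than in \cite{BOS,HPTT}. The feedback is designed for the target $W$, and so it depends on $W(0)$.

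The proofs in \cite{BOS,HPTT} use the fact that second moments satisfy closed equations, and feedback destroys this property. We first construct an explicit intensity whose average effect on a Gaussian state with spectrum $W$ is $F$. We then prove that the nonlinear dynamics stays close to this Gaussian state. This second step follows Yau's relative entropy method \cite{Yau}. The noise is too weak to enforce local equilibrium, so we use the dispersion of the harmonic flow instead, together with Talagrand's transport inequality \cite{Tal}.

Several of the underlying ideas are known elsewhere. That state-dependent noise shifts populations goes back to Landauer \cite{Lan}, and feedbacks that do no work are Maxwell demons in the sense of \cite{ES}. Locally stationary Gaussian states of the unperturbed lattice are studied in \cite{DS}. In physics, weakly driven integrable systems are described by time-dependent generalized Gibbs states \cite{LLR}. We know of no earlier controllability theorem for the kinetic limit under state-dependent conservative noise.

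The appendix writes out a feedback that creates a heat current from thermal equilibrium.

\section{The Setting}

\subsection{Preliminaries}
Let $d\ge1$, let $\eps^{-1}\ge3$ be an integer, and let $\Lambda=(\Z/\eps^{-1}\Z)^d$. Particle $n\in\Lambda$ has displacement $\beta_n\in\R^d$ and momentum $\alpha_n\in\R^d$. Throughout, the coupling $\sigma:\Z^d\to\R$ satisfies:
\begin{enumerate}[label=($\sigma$\arabic*)]
\item $\sigma$ is even and decays exponentially;
\item $\hat\sigma$ is not constant, and $\hat\sigma(k)>0$ for $k\in\T^d\setminus\{0\}$.
\end{enumerate}
The lattice is \emph{pinned} if $\hat\sigma(0)>0$. The dispersion relation $\omega=\sqrt{\hat\sigma}$ is Lipschitz, and it is analytic away from $0$. We put $v=\nabla\omega/2\pi$, and we write $|k|$ for the distance from $k$ to $0$ in $\T^d$.

A \emph{symbol} is a bounded matrix-valued function $a(x,k)$ on $\T^d\times\T^d$ which is continuous off $\{k=0\}$. Its quantization is the block matrix
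\[
\Op(a)_{nn'}=\eps^d\sum_{k\in\eps\Lambda}a(\eps n,k)e^{2\pi ik\cdot(n-n')},\qquad n,n'\in\Lambda.
\]
Symbols may also depend on $t\in[0,T]$. We call $a$ \emph{regular}, and write $a\in\sS$, if $a$ and each of its derivatives in $(t,x)$ is bounded, and jointly continuous off $\{k=0\}$. No derivative in $k$ is required. Identities between symbols are meant for $k\ne0$. An expression that is undefined at $k=0$ is extended there by continuity if possible, and by $0$ otherwise. We write $\Herm A=(A+A^*)/2$, while $\Re$ and $\Im$ act entrywise.

Let $\Omega=\Op(\omega)$, a real symmetric matrix, and let $U_s=e^{-is\Omega}$. The wave is
\[
\phi=(\Omega\beta+i\alpha)/\sqrt2\in(\C^d)^\Lambda,
\]
and $|\phi|^2$ is the total energy. A \emph{test function} is a smooth function $S(x,k)$ with values in the Hermitian $d\times d$ matrices. The Wigner distribution $W^\eps$, and the pairing with a symbol $W$, are given by
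\[
\langle S,W^\eps\rangle=\eps^d\Re\big(\phi^*\Op(S)\phi\big),\qquad \langle S,W\rangle=\iint\tr(SW)\,dx\,dk.
\]
No expectation is taken, so $W^\eps$ is random. We denote by $g$ a standard complex Gaussian vector in $(\C^d)^\Lambda$, so that $\E gg^*=I$ and $\E gg^\top=0$.

\begin{definition}
A \emph{profile} is a Hermitian $d\times d$ symbol $W\in\sS$ with $W\ge cI$ for some $c>0$. A family of random waves $\phi=\phi^\eps$ \emph{has the profile} $W$ if it can be coupled with $g$ so that
\[
\eps^d\,\E|\phi-\Op(W^{1/2})g|^2\to0\qquad(\eps\to0).
\]
\end{definition}

In that case $\langle S,W^\eps\rangle\to\langle S,W\rangle$ in $L^1(\mathbb P)$ for every test function. Indeed, for the Gaussian wave the mean converges by Lemma \ref{calc} below, and the variance is $O(\eps^d)$. The Gibbs state at temperature $\vartheta$ has the profile $\vartheta I$.

\subsection{Admissible controls}
Let $w_{n,j}$ be independent Wiener processes for a filtration that contains the initial state. The index $j$ runs over a fixed finite set.

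\begin{definition}
An \emph{admissible control} is a family of progressively measurable real antisymmetric matrices $A_{n,j}(t)$, acting on $(\R^d)^\Lambda$, such that:
\begin{enumerate}[label=(A\arabic*)]
\item $A_{n,j}(t)$ involves only the sites of the cube of radius $N$ around $n$;
\item $A_{n,j}(t)$ annihilates the configurations that are constant in space;
\item $\|A_{n,j}(t)\|\le C$.
\end{enumerate}
The numbers $N$ and $C$ are deterministic and independent of $\eps$.
\end{definition}

We measure time on the kinetic scale. The controlled system is the It\^o equation
\begin{equation}\label{system}
d\phi=-\frac i\eps\Omega\phi\,dt+\frac i{\sqrt2}\sum_{n,j}A_{n,j}^2\alpha\,dt+i\sum_{n,j}A_{n,j}\alpha\,dw_{n,j},\qquad\alpha=\sqrt2\Im\phi.
\end{equation}
It makes sense for every initial wave in $(\C^d)^\Lambda$. The associated vector fields are $\lambda_{n,j}=A_{n,j}\alpha\cdot\nabla_\alpha$. Those of \cite{HPTT} correspond to matrices that are deterministic, constant in time, and translates of one another.

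The controls that we construct are multiples of fixed plane rotations. Each rotation is described by a $2\times d$ symbol $e_j(k)$, through
\[
E_j=\Op(e_j),\qquad X_{n,j}=E_{n,j}\alpha=(E_j\alpha)_n\in\R^2,\qquad A^0_{n,j}=E_{n,j}^\top JE_{n,j},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We write $\lambda^0_{n,j}=A^0_{n,j}\alpha\cdot\nabla_\alpha$.

\subsubsection{The 1-dimensional case}
There is a single index $j$, and
\[
X_n=\Big(\frac{\alpha_{n+1}-\alpha_{n-1}}{\sqrt2},\ \frac{\alpha_{n+1}-2\alpha_n+\alpha_{n-1}}{\sqrt6}\Big)^\top,\qquad
e(k)=\Big(i\sqrt2\sin2\pi k,\ -\frac4{\sqrt6}\sin^2\pi k\Big)^\top.
\]
Then $\sqrt3\lambda^0_n$ is the three-particle field of \cite{BOS}, which is the case $N=1$ of \cite{HPTT}.

\subsubsection{The multi-dimensional case}
For $d\ge2$ we take $j=(a,b,c)$ with $1\le a<b\le d$ and $1\le c\le d$. We put
\[
z_c(k)=(e^{2\pi ik_c}-1)/\sqrt2,\qquad e_j=z_cP_{ab},
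\]
where $P_{ab}:\R^d\to\R^2$ keeps the components $a$ and $b$. Thus $\lambda^0_{n,j}$ rotates two components of the momentum difference across one bond. This is the noise of \cite{BBO}, and the dual indices field of \cite{HPTT} with $N=1$.

In both cases $E_j$ is real, and $E_{n,j}E_{n,j}^\top=\int e_je_j^*dk=I$.

\begin{definition}
A \emph{nearest-neighbor feedback} is a control of the form
\[
A_{n,j}(t)=M_j(t,\eps n,\xi_{n,j})A^0_{n,j},\qquad\xi_{n,j}=\sqrt2\Im\big(H_j(t)\phi(t)\big)_n\in\R^6.
\]
Here $M_j\ge0$ is smooth, compactly supported in $\xi$ and independent of $\eps$. The matrices $H_j(t)$ are deterministic, smooth in $t$ and uniformly bounded in operator norm. The first two components of $\xi_{n,j}$ are $X_{n,j}$.
\end{definition}

Such a control is admissible, and \eqref{system} then has Lipschitz coefficients. The exchanges involve only neighbors, but the remaining four measurements need not have finite range.

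\section{Main Results}

\subsection{The control results}
For a time-dependent profile $W$ on $[0,T]$, we define $F$ by \eqref{kin} and consider two conditions:
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\int_{\T^d}\tr F(t,x,k)\,dk=0$ for all $t$ and $x$;
\item\label{F2} $F/|k|\in\sS$.
\end{enumerate}

\begin{theorem}\label{main}
Let $W$ be a profile on $[0,T]$ satisfying \ref{F1} and \ref{F2}, and let $\delta>0$. There is a nearest-neighbor feedback with the following property. If $\phi(0)$ has the profile $W(0)$, then $\phi(t)$ has the profile $W(t)$ for every $t\in[0,T]$. Moreover, for every $t$ and $j$,
\[
\eps^d\sum_n\E\,M_j(t,\eps n,\xi_{n,j})^2\to\delta .
\]
\end{theorem}

The bound on $M_j$ depends on $W$ and $\delta$, but not on $\eps$.

\begin{theorem}\label{nec}
Let $W$ be a profile on $[0,T]$, and let $\phi(0)$ have the profile $W(0)$. Suppose that, under some admissible control,
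\begin{equation}\label{achieve}
\E\langle S,W^\eps(t)\rangle\to\langle S,W(t)\rangle\quad\text{for all test functions $S$ and all }t\in[0,T].
\end{equation}
Then \ref{F1} holds, and $F/|k|\in L^2([0,T]\times\T^d\times\T^d)$.
\end{theorem}

For $d\le2$ the function $1/|k|$ is not square integrable at $0$. The two theorems therefore give an exact criterion when $F$ is smooth.

\begin{corollary}\label{iff}
Let $W$ be a profile on $[0,T]$, and let $\phi(0)$ have the profile $W(0)$. Assume either that $d=1$ and $W$ is smooth on $[0,T]\times\T\times[0,1]$, or that $d=2$, the lattice is pinned and $W$ is smooth. Then \eqref{achieve} holds for some admissible control if and only if \ref{F1} holds and $F\to0$ as $k\to0$. In that case a nearest-neighbor feedback suffices.
\end{corollary}

\subsection{Reachable Wigner distributions}
Let $\mathcal V\subset\R^d$ be the closed convex hull of $\{v(k):k\ne0\}$.

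\begin{theorem}\label{reach}
Let $T>0$, let $\phi(0)$ have a profile $W_0$, and put $\rho_0=\int\tr W_0\,dk$. Let $\mu$ be a finite measure on $\T^d\times\T^d$ with values in the positive semidefinite $d\times d$ matrices. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mu$ is a weak limit of profiles, each of which is the profile of $\phi(T)$ under some nearest-neighbor feedback.
\item $\mu$ is a weak limit of measures, each of which is a limit point of $\E W^\eps(T)$, as $\eps\to0$, under some admissible control.
\item There is a positive measure on $\T^d\times T\mathcal V$ whose first marginal is $\rho_0\,dx$ and whose image under $(x,y)\mapsto x+y$ is $\tr\mu(\,\cdot\times\T^d)$.
\end{enumerate}
\end{theorem}

On the chain, (iii) says that the two energy densities have the same mass, and that their $\infty$-Wasserstein distance is at most $T\sup|v|$. In every dimension, the distribution of the final energy among wave numbers and components is free.

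\subsection{Achievable target kernels}
\begin{proposition}\label{kernels}
Let $\mathcal K:\T^d\times\T^d\to\R$ be continuous, with $|\mathcal K(k,k')|\le C\min(|k|,|k'|)$. Let $W$ solve \eqref{kin}--\eqref{col}, with a profile as initial datum. Then Theorem \ref{main} applies to $W$ on every interval $[0,T]$ on which $W\ge cI$ for some $c>0$. This lower bound holds for small $T$. If $\mathcal K\ge0$, it holds for every $T$.
\end{proposition}

\begin{remark}
The proposition covers the targets $\sin^2(\pi k)\sin^2(\pi k')\tilde v(\cos\pi k,\cos\pi k')$ of \cite{HPTT} for every real symmetric polynomial $\tilde v$, whatever its sign. It also covers time reversal. If $W(t,k)$ is a homogeneous solution for the kernel of \cite{BOS}, starting from a profile, then $W(T-t,k)$ is a profile and solves the equation with the opposite kernel.
\end{remark}

\section{Conservation laws and the generating operator}

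\subsection{Symbols}
We write $\|A\|$ for the operator norm and $\|A\|_\eps^2=\eps^d\tr A^*A$. For a family of matrices $A=A^\eps$ and a symbol $a$, the notation $A\sim a$ means that
\[
\sup_\eps\|A\|<\infty\qquad\text{and}\qquad\|A-\Op(a)\|_\eps\to0.
\]
Put $\mathcal DA=i\eps^{-1}[\Omega,A]$. This is a derivation, and it commutes with taking adjoints. Let $\Pi_r$ be the projection on the Fourier modes with $|k|\le r$. Parts (a) and (b) of the next lemma belong to the calculus of locally Toeplitz matrices \cite{Til}.

\begin{lemma}\label{calc}
Let $A\sim a$ and $A'\sim a'$.
\begin{enumerate}[label=(\alph*)]
\item We have $AA'\sim aa'$ and $A^*\sim a^*$. If $A$ and $a$ are Hermitian and at least $cI$, with $c>0$, then $A^{-1}\sim a^{-1}$ and $A^{-1/2}\sim a^{-1/2}$.
\item We have $\eps^d\sum_n|A_{nn}-\int a(\eps n,k)dk|^2\to0$. For square blocks, $\eps^d\tr A\to\iint\tr a$.
\item If $b\in\sS$, then $\Op(b)\sim b$ and $\mathcal D\Op(b)\sim v\cdot\nabla_xb$. Moreover, for every $r>0$,
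\[
\big\|\big(\mathcal D\Op(b)-\Op(v\cdot\nabla_xb)\big)(I-\Pi_r)\big\|\to0.
\]
\item We have $\displaystyle\lim_{|s|\to\infty}\limsup_{\eps\to0}\ \eps^d\sum_{n,n'}|(AU_sA')_{nn'}|^3=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Parseval's identity, $\|\Op(a)\|_\eps^2$ is a Riemann sum for $\|a\|_{L^2}^2$. For smooth symbols, expansion in Fourier series shows that $\Op$ is bounded, and that it respects products and adjoints up to $O(\eps)$ in operator norm. Hence, for trigonometric polynomials $\tilde a$ and $\tilde a'$,
\[
\limsup_{\eps\to0}\|AA'-\Op(aa')\|_\eps\le C\|a-\tilde a\|_{L^2}+C_{\tilde a}\|a'-\tilde a'\|_{L^2}.
\]
Choosing first $\tilde a$ and then $\tilde a'$ proves the product rule. Adjoints are treated in the same way, and the rest of (a) follows from the Weierstrass theorem. Part (b) holds because $\Op(a)_{nn}$ is a Riemann sum in $k$.

For (c), write $b=\sum_pe^{2\pi ip\cdot x}b_p(k)$. The norms $\|b_p\|_\infty$ decay rapidly, and $\|\Op(b)\|\le\sum_p\|b_p\|_\infty$. The derivation $\mathcal D$ multiplies $b_p(k)$ by $i\eps^{-1}(\omega(k+\eps p)-\omega(k))$. This factor is $O(|p|)$, and it tends to $2\pi ip\cdot v(k)$ uniformly on $|k|\ge r$. Since $\limsup_\eps\|\Pi_r\|_\eps\to0$ as $r\to0$, we obtain (c).

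For (d), let $\eta(s)$ be the supremum of the moduli of the Fourier coefficients of $e^{-is\omega}$. As $\omega$ is periodic and not constant, some $\partial_c^2\omega$ is not identically zero. By analyticity it is nonzero almost everywhere. Up to a set of arbitrarily small measure, $\T^d$ is thus a finite disjoint union of boxes on which $|\partial_c^2\omega|$ is bounded below. Van der Corput's lemma on each box gives $\eta(s)\to0$.

Now $K=AU_sA'\sim aa'e^{-is\omega}$, and $\|K\|$ is bounded uniformly in $s$. Given $\kappa>0$, choose a trigonometric polynomial $\tilde a$ with $\|aa'-\tilde a\|_{L^2}<\kappa$. For each $s$, choose a Fej\'er mean $\tilde e$ of $e^{-is\omega}$ with $\|aa'e^{-is\omega}-\tilde a\tilde e\|_{L^2}<2\kappa$. For small $\eps$, the entries of $\tilde K=\Op(\tilde a\tilde e)$ are at most $C_{\tilde a}\eta(s)$. We have
\[
|K_{nn'}|^3\le|\tilde K_{nn'}||K_{nn'}|^2+C|K_{nn'}||(K-\tilde K)_{nn'}|.
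\]
The upper limit in (d) is therefore at most $C_{\tilde a}\eta(s)+C\kappa$.
\end{proof}

\subsection{The generating operator}
Let $O^H$ be the generator of the flow $U_s$. By It\^o's formula, the drift of a function of $\phi$ under \eqref{system} is given by
\[
\mathcal L_t=\eps^{-1}O^H+O_t,\qquad O_t=\sum_{n,j}\lambda_{n,j}^2,
\]
where the matrices $A_{n,j}(t)$ are held fixed when differentiating. Each $\lambda_{n,j}$ annihilates $|\phi|^2$ and $\sum_n\alpha_n$. The exchanges thus conserve energy and momentum, and $|\phi(t)|=|\phi(0)|$ almost surely.

For a nearest-neighbor feedback we have $O_t=\sum M_j^2(\lambda^0_{n,j})^2$. Unlike $\sum\lambda^0_{n,j}M_j^2\lambda^0_{n,j}$, this operator need not preserve the Gibbs measures.

For a Hermitian matrix $\mathsf S$, put $Q_{\mathsf S}=\phi^*\mathsf S\phi$. Its gradient in $\alpha$ is $\sqrt2\Im(\mathsf S\phi)$, and its Hessian in $\alpha$ is $\Re\mathsf S$. Therefore, for $\lambda=A\alpha\cdot\nabla_\alpha$,
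\begin{equation}\label{quad}
\eps^{-1}O^HQ_{\mathsf S}=Q_{\mathcal D\mathsf S},\qquad
\lambda^2Q_{\mathsf S}=A\alpha\cdot(\Re\mathsf S)A\alpha+\sqrt2\,A^2\alpha\cdot\Im(\mathsf S\phi).
\end{equation}

Let $\nabla^\Lambda$ be the discrete gradient, and let $\Lambda_n$ be the cube in (A1). By (A2), $|A_{n,j}y|$ is bounded by a constant times the norm of $\nabla^\Lambda y$ on $\Lambda_n$. Also, $A_{n,j}\alpha$ has sum zero, so it equals $(\nabla^\Lambda)^*y$ for some $y$ supported in $\Lambda_n$ with $|y|\le C|A_{n,j}\alpha|$. Hence \eqref{quad} gives, for every admissible control,
\begin{equation}\label{apriori}
|O_tQ_{\mathsf S}|\le C\sum_n\Big(\sum_{n'\in\Lambda_n}|\phi_{n'}|^2\Big)\max_{n',n''\in\Lambda_n}\big|(\nabla^\Lambda\mathsf S(\nabla^\Lambda)^*)_{n'n''}\big|+C|\phi|\,|\nabla^\Lambda\mathsf S\phi|.
\end{equation}

\begin{lemma}\label{limits}
Fix an admissible control, and let $\phi(0)$ have a profile. Every sequence $\eps\to0$ has a subsequence along which $\E W^\eps(t)\to\mu_t$ for all $t\in[0,T]$. The $\mu_t$ are positive semidefinite measures, weakly continuous in $t$, and they do not charge $\{k=0\}$. Let $S$ be a test function that depends smoothly on $t$ and vanishes near $t=0$ and $t=T$, and put $\mathsf S=\Herm\Op(S)$. Then
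\begin{equation}\label{weak}
-\int_0^T\langle\partial_tS+v\cdot\nabla_xS,\mu_t\rangle dt=\lim\ \eps^d\int_0^T\E\,O_tQ_{\mathsf S}\,dt.
\end{equation}
The right-hand side vanishes if $S=\varphi(t,x)I$.
\end{lemma}

\begin{proof}
We have $\eps^d\E|\phi(t)|^2\le C$. By \eqref{quad}, \eqref{apriori} and Lemma \ref{calc}(c), the functions $t\mapsto\E\langle S,W^\eps(t)\rangle$ are bounded and Lipschitz, uniformly in $\eps$, with constants controlled by finitely many derivatives of $S$. This gives the subsequence. The limits are positive because $\Op(S^2)=\Op(S)^*\Op(S)+O(\eps)$.

Let $\theta_r(k)\in[0,1]$ be smooth, equal to $1$ for $|k|\le r$ and to $0$ for $|k|\ge2r$. For $\mathsf S=\Op(\theta_r)$ we have $\mathcal D\mathsf S=0$ and $\|\nabla^\Lambda\mathsf S\|\le Cr$. The initial profile is bounded, so \eqref{apriori} gives
\[
\limsup_{\eps\to0}\ \sup_{t\le T}\eps^d\,\E|\Pi_r\phi(t)|^2\le Cr.
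\]
Thus $\mu_t$ does not charge $\{k=0\}$. For a general $S$, split $\mathcal D\Op(S)$ by multiplying on the right with $\Op(\theta_r)$ and $\Op(1-\theta_r)$. In the limit, the first part contributes $O(\sqrt r)$. Lemma \ref{calc}(c) applies to the second part. We obtain $\eps^d\E Q_{\mathcal D\mathsf S}\to\langle v\cdot\nabla_xS,\mu_t\rangle$, and It\^o's formula gives \eqref{weak}.

Finally, let $S=\varphi I$. Since $\lambda_{n,j}|\phi|^2=0$, we may replace $\mathsf S$ in $\lambda_{n,j}^2Q_{\mathsf S}$ by $\mathsf S-\varphi(t,\eps n)I$. This matrix is diagonal, and it is $O(\eps)$ on $\Lambda_n$. Hence $|O_tQ_{\mathsf S}|\le C\eps|\phi|^2$.
\end{proof}

\section{Computation of the feedback}
In this section $W$ and $\delta$ are as in Theorem \ref{main}.

\subsection{Decomposition of the collision term}
We first write $F$ as a gain term minus a loss term, in a form suited to the rotations.

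\begin{lemma}\label{decomp}
There are smooth, real symmetric, positive definite $2\times2$ matrices $\Gamma_j(t,x)$, and $2\times d$ symbols $f_j\in\sS$, such that
\[
\Re\int f_je_j^*\,dk=\Gamma_j,\qquad F=\sum_j\Big(e_j^*J\Gamma_jJ^\top e_j-\Herm(e_j^*f_j)\Big).
\]
\end{lemma}

\begin{proof}
It suffices to find smooth, real symmetric, traceless matrices $\Delta_j(t,x)$, and symbols $\tilde f_j\in\sS$, with
\begin{equation}\label{reduced}
\Re\int\tilde f_je_j^*\,dk=0,\qquad F=\sum_j\Big(e_j^*\Delta_je_j+\Herm(e_j^*\tilde f_j)\Big).
\end{equation}
Indeed, $J\Delta_jJ^\top=-\Delta_j$. We can then take $\Gamma_j=\kappa I-\Delta_j/2$, with $\kappa$ a large constant, and $f_j=\Gamma_je_j-\tilde f_j$.

\emph{The 1-dimensional case.} Let $m=2\int\sin^2(\pi k)F\,dk$, and put
\[
F_1=\cos^2(\pi k)F+m\sin^2(2\pi k),\qquad F_2=\sin^2(\pi k)F-m\sin^2(2\pi k).
\]
Then $F=F_1+F_2$, and both terms have integral zero by \ref{F1}. Write $e=(e^1,e^2)^\top$, and take
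\[
\Delta=0,\qquad\tilde f=\big(F_1/\overline{e^1},\ F_2/\overline{e^2}\big)^\top.
\]
By \ref{F2} we have $\cot(\pi k)F\in\sS$, so $\tilde f\in\sS$. We have $e^*\tilde f=F$. The matrix $\tilde fe^*$ has diagonal entries $F_1,F_2$, and its other entries are purely imaginary. This proves \eqref{reduced}.

\emph{The multi-dimensional case.} Let $|z|^2=\sum_c|z_c|^2$, which is comparable to $|k|^2$. Put
\[
m_c=\int\frac{|z_c|^2}{|z|^2}\tr F\,dk,\qquad F_c=\frac{|z_c|^2}{|z|^2}F-\frac{m_c}d\,|z_1\cdots z_d|^2I.
\]
By \ref{F1} we have $\sum_cm_c=0$, so $\sum_cF_c=F$. Since $\int|z_c|^2dk_c=1$, the real symmetric matrix $\Delta^c=\Re\int F_c\,dk$ is traceless. Write it as $\sum_{a<b}P_{ab}^\top\Delta_{abc}P_{ab}$, where the $\Delta_{abc}$ are symmetric, traceless and linear in $\Delta^c$. Take
\[
\tilde f_{abc}=\frac{P_{ab}\,(F_c-|z_c|^2\Delta^c)}{(d-1)\,\overline{z_c}}.
\]
The numerator contains the factor $|z_c|^2$, and \ref{F2} gives $\tilde f_{abc}\in\sS$. The first identity in \eqref{reduced} follows from the definition of $\Delta^c$. The second follows from $\sum_{a<b}P_{ab}^\top P_{ab}=(d-1)I$.
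\end{proof}

\subsection{The intensity}
An exchange of intensity $u$ exerts the friction $-uX$ on the pair $X$. The next lemma chooses $u\ge0$ so that, in a Gaussian state, the linear part of this friction is $-Y$, where $Y$ is another measurement. The third measurement $Z$ only enters a cutoff.

\begin{lemma}\label{intensity}
Let $\xi=(X,Y,Z)\in(\R^2)^3$ be a centered Gaussian vector, possibly degenerate, whose covariance depends smoothly on $(t,x)\in[0,T]\times\T^d$. Assume that $\Sigma_X=\E XX^\top$ and $\Gamma=\E YX^\top$ are symmetric and positive definite. Then there is a smooth function $M(t,x,\xi)\ge0$, even and compactly supported in $\xi$, such that $u=M^2$ satisfies
\begin{equation}\label{moments}
\E u=\delta,\qquad\E[uXX^\top]=\Gamma,\qquad\E[D_\xi(uX)]=(0\ \ I\ \ 0).
\end{equation}
\end{lemma}

\begin{proof}
Regard $(Y,Z)$ as a column in $\R^4$, and put $K=\E[(Y,Z)X^\top]\Sigma_X^{-1}$. Then $\zeta=(Y,Z)-KX$ is independent of $X$. Let $\Sigma'$ be its covariance, and let $p$ be the density of $X$.

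Let $q$ be an even, compactly supported probability density on $\R^2$ with covariance $\Gamma/\delta$. We take it to be the image under $(\Gamma/\delta)^{1/2}$ of a fixed density whose square root is smooth. Let $\chi\ge0$ be even and compactly supported on $\R^4$, with $\sqrt\chi$ smooth and $\chi(0)>0$. Put $\ell=(\Gamma^{-1}X,0)\in\R^4$ and
\begin{equation}\label{u}
u=\delta\,\frac{q(X)}{p(X)}\,\exp\Big(\ell\cdot\zeta-\tfrac12\ell\cdot\Sigma'\ell\Big)\,\frac{\chi(\zeta-\Sigma'\ell)}{\E\chi(\zeta)}.
\end{equation}
The denominator $\E\chi(\zeta)=\int\hat\chi(y)e^{-2\pi^2y\cdot\Sigma'y}dy$ is positive and smooth in $(t,x)$. So $M=\sqrt u$ is smooth, even and compactly supported.

Given $X$, the exponential factor shifts the law of $\zeta$ by $\Sigma'\ell$. Since $\nabla\chi$ is odd, we get
\[
\E[u\mid X]=\delta q(X)/p(X),\qquad\E[\nabla_\zeta u\mid X]=\ell\,\E[u\mid X].
\]
The first formula gives the first two identities in \eqref{moments}. In the coordinates $(X,\zeta)$, the second formula gives $\E D_\zeta(uX)=\E[uX\ell^\top]=(I\ \ 0)$. In the same coordinates, integration by parts gives $\E D_X(uX)=\Gamma\Sigma_X^{-1}$. In the coordinates $(X,Y,Z)$, the first block becomes $\Gamma\Sigma_X^{-1}-(I\ \ 0)K=0$.
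\end{proof}

\subsection{The feedback and its mean effect}
Choose $c_0>0$ with $W^{-1}\ge2c_0I$, and put
\[
b=(W^{-1}-c_0I)^{1/2}\in\sS,\qquad B(t)=c_0I+\Op(b(t))^*\Op(b(t)).
\]
The matrices $B$, $B^{-1}$, $\mathcal DB$ and their time derivatives are bounded uniformly in $t$ and $\eps$. By Lemma \ref{calc} and the Leibniz rule, $B\sim W^{-1}$ and $(\partial_t+\mathcal D)B\sim-W^{-1}FW^{-1}$. Therefore
\begin{equation}\label{B}
B^{-1}\sim W,\qquad(\partial_t+\mathcal D)(B^{-1})\sim F.
\end{equation}
Let $\gamma_t$ be the law of $B(t)^{-1/2}g$. Its density $\psi_t$ is proportional to $e^{-Q_{B(t)}}$.

We define the measurements by
\[
H_j=\begin{pmatrix}E_j\\\Op(f_jW^{-1})\\E_jB\end{pmatrix}\sim h_j=\begin{pmatrix}e_j\\f_jW^{-1}\\e_jW^{-1}\end{pmatrix},\qquad\xi_{n,j}=(X_{n,j},Y_{n,j},Z_{n,j}).
\]
Consider a Gaussian vector with covariance $\Sigma_j(t,x)=\Re\int h_jWh_j^*dk$. It has $\E XX^\top\ge cI$, and $\E YX^\top=\Gamma_j$ by Lemma \ref{decomp}. We let $M_j$ be the function that Lemma \ref{intensity} gives for it. This defines the feedback. We write $u_{n,j}=M_j(t,\eps n,\xi_{n,j})^2$.

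\begin{lemma}\label{mean}
For each $t$ there are Hermitian matrices $\mathsf F\sim F(t)$ such that $\E_{\gamma_t}O_tQ_{\mathsf S}=\tr(\mathsf S\mathsf F)$ for all Hermitian $\mathsf S$.
\end{lemma}

\begin{proof}
Under $\gamma_t$, the cross-covariance of $\sqrt2\Im(H\phi)_n$ and $\sqrt2\Im(H'\phi)_{n'}$ is $\Re(HB^{-1}H'^*)_{nn'}$. Let $\mathsf G_j$ and $\mathsf P_j$ be the block diagonal matrices with blocks
\[
J\,\E_{\gamma_t}[u_{n,j}X_{n,j}X_{n,j}^\top]J^\top\qquad\text{and}\qquad\E_{\gamma_t}[D_\xi(u_{n,j}X_{n,j})].
\]
By Lemma \ref{calc}(b), the covariance of $\xi_{n,j}$ differs from $\Sigma_j(t,\eps n)$ by an error that tends to $0$ in mean square over $n$. The Gaussian expectation of a function with bounded second derivatives is Lipschitz in the covariance. Hence \eqref{moments} gives $\mathsf G_j\sim J\Gamma_jJ^\top$ and $\mathsf P_j\sim(0\ \ I\ \ 0)$.

Since $(A^0_{n,j})^2=-E_{n,j}^\top E_{n,j}$, formula \eqref{quad} reads
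\[
O_tQ_{\mathsf S}=\sum_{n,j}u_{n,j}\Big(JX_{n,j}\cdot\Re(E_j\mathsf SE_j^*)_{nn}JX_{n,j}-\sqrt2\,X_{n,j}\cdot\Im(E_j\mathsf S\phi)_n\Big).
\]
We take expectations, using Gaussian integration by parts in the second term. The result is $\tr(\mathsf S\mathsf F)$, with
\[
\mathsf F=\Herm\sum_j\big(E_j^*\mathsf G_jE_j-E_j^*\mathsf P_jH_jB^{-1}\big).
\]
Here $\mathsf P_jH_jB^{-1}\sim f_j$. So $\mathsf F\sim F$ by Lemma \ref{decomp}.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}
We regard $(\C^d)^\Lambda$ as a real Euclidean space, with gradient $\nabla$. Constants $C$ are independent of $\eps$, of $t$ and of the averaging time $\tau\ge1$ introduced below. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\subsubsection{Reduction to Gaussian initial data}
By Lemma \ref{calc}(a), $B^{-1/2}\sim W^{1/2}$. Hence $\phi(t)$ has the profile $W(t)$ if and only if its law $\nu_t$ satisfies
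\begin{equation}\label{goal}
\eps^d\,\mathcal W_2(\nu_t,\gamma_t)^2\to0.
\end{equation}
The functions $M_jX$ and $M_j^2X$ are Lipschitz in $\xi$, the $H_j$ are bounded, and $i\Omega$ is skew-adjoint. Two solutions of \eqref{system} driven by the same noise therefore satisfy
\[
\E|\phi(t)-\phi'(t)|^2\le e^{Ct}\,\E|\phi(0)-\phi'(0)|^2.
\]
So it suffices to prove \eqref{goal} when $\nu_0=\gamma_0$.

Let $\mathcal H(t)$ be the relative entropy of $\nu_t$ with respect to $\gamma_t$. Talagrand's inequality \cite{Tal} states that $\mathcal W_2(\nu,\gamma)^2\le2\operatorname{Ent}(\nu|\gamma)$ for the standard Gaussian measure $\gamma$ on any $\R^m$. Since $B\ge c_0I$, a linear change of variables gives
\begin{equation}\label{tal}
\mathcal W_2(\nu_t,\gamma_t)^2\le C\mathcal H(t).
\end{equation}
We shall prove that $\eps^d\mathcal H(t)\to0$.

\subsubsection{The entropy inequality}
Let $\Psi_t=(\mathcal L_t^*\psi_t-\partial_t\psi_t)/\psi_t$, where the adjoint refers to Lebesgue measure. Then $\E_{\gamma_t}\Psi_t=0$. The fields $O^H$ and $\lambda^0_{n,j}$ are divergence free, so
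\[
\Psi_t=Q_{(\partial_t+\mathcal D)B}-\tr(B^{-1}\partial_tB)+\sum_{n,j}\psi_t^{-1}(\lambda^0_{n,j})^2(u_{n,j}\psi_t).
\]
We have
\[
\lambda^0_{n,j}\xi_{n,j}=\Re(H_jE_j^*)_{nn}JX_{n,j},\qquad\lambda^0_{n,j}\log\psi_t=-JX_{n,j}\cdot Z_{n,j}.
\]
The second identity is the reason for including $Z$ among the measurements. Together, the two show that the term of index $(n,j)$ in $\Psi_t$ has the form $G_{n,j}(t,\xi_{n,j})$. Each $G_{n,j}$ is even in $\xi$ and supported in a fixed ball, and its derivatives are bounded uniformly in $n$ and $\eps$. Consequently
\begin{equation}\label{bounds}
\|\nabla^2\Psi_t\|\le C,\qquad|\Psi_t|+|\partial_t\Psi_t|+|\nabla\Psi_t|^2\le C(\eps^{-d}+|\phi|^2).
\end{equation}

We claim Yau's inequality
\begin{equation}\label{yau}
\mathcal H(t)\le\int_0^t\E\Psi_s(\phi(s))\,ds.
\end{equation}
As the diffusion is degenerate, we include a proof. For $h\in C_c^\infty$, put
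\[
\mathsf h(s,\phi)=\E\Big[\exp\Big(h(\phi(t))-\int_s^t\Psi_{s'}(\phi(s'))ds'\Big)\,\Big|\,\phi(s)=\phi\Big].
\]
The coefficients are smooth, and the process stays on a sphere. So $\mathsf h$ is a classical solution of $\partial_s\mathsf h+\mathcal L_s\mathsf h=\Psi_s\mathsf h$. The same holds for $\theta\mathsf h$, where $\theta$ is any smooth compactly supported function of $|\phi|^2$. By the definition of $\Psi_s$, the integral $\int\theta\mathsf h(s)\psi_s$ does not depend on $s$. Letting $\theta\uparrow1$ gives $\int\mathsf h(0)\,d\gamma_0=\int e^hd\gamma_t$. By Jensen's inequality,
\[
\E h(\phi(t))-\log\int e^hd\gamma_t\le\int_0^t\E\Psi_s(\phi(s))\,ds.
\]
The supremum of the left-hand side over $h$ is $\mathcal H(t)$. This proves \eqref{yau}.

\subsubsection{Averaging along the harmonic flow}
Put
\[
\bar\Psi_t=\frac1\tau\int_0^\tau\Psi_t\circ U_s\,ds,\qquad\Phi_t=\int_0^\tau\Big(1-\frac s\tau\Big)\Psi_t\circ U_s\,ds.
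\]
Then $O^H\Phi_t=\bar\Psi_t-\Psi_t$. As $U_s$ is unitary, $\bar\Psi_t$ and $\Phi_t/\tau$ satisfy \eqref{bounds}. For any smooth $h$,
\[
|O_th|\le C\big(|\phi|^2\|\nabla^2h\|+|\phi||\nabla h|\big).
\]
It\^o's formula for $\eps\Phi_t(\phi(t))$ therefore yields
\begin{equation}\label{average}
\Big|\int_0^t\E(\Psi_s-\bar\Psi_s)(\phi(s))\,ds\Big|\le C\tau\eps^{1-d}.
\end{equation}
Next, couple $\nu_t$ and $\gamma_t$ optimally, and expand $\bar\Psi_t$ to second order around the Gaussian sample. By \eqref{tal} and \eqref{bounds},
\begin{equation}\label{taylor}
\E\bar\Psi_t(\phi(t))\le\E_{\gamma_t}\bar\Psi_t+\E_{\gamma_t}|\nabla\bar\Psi_t|^2+C\mathcal H(t).
\end{equation}
The first two terms on the right involve only the Gaussian measure.

\begin{lemma}\label{gauss}
We have $|\E_{\gamma_t}\bar\Psi_t|\le C\tau\eps^{1-d}$. Moreover, for every $t$,
\[
\lim_{\tau\to\infty}\limsup_{\eps\to0}\ \eps^d\,\E_{\gamma_t}|\nabla\bar\Psi_t|^2=0.
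\]
\end{lemma}

\begin{proof}
We drop $t$ from the notation and put $R=B^{-1/2}$. We have $\|[\Omega,B]\|\le C\eps$ and $R=\pi^{-1}\int_0^\infty(B+y)^{-1}y^{-1/2}dy$. It follows that $\|[\Omega,R]\|\le C\eps$, and so
\[
\|U_sR-RU_s\|\le C\eps|s|.
\]
The vector $RU_sg$ has law $\gamma_t$, and $\E_{\gamma_t}\Psi=0$. With \eqref{bounds}, this gives the first assertion. It also gives
\[
\nabla\bar\Psi(Rg)=\frac1\tau\int_0^\tau(\mathcal U_sV)(g)\,ds+O(\eps\tau|g|),
\]
where $V(g)=(\nabla\Psi)(Rg)$ and $(\mathcal U_sV)(g)=U_{-s}V(U_sg)$. The maps $\mathcal U_s$ form a group of isometries on the square integrable vector functions of $g$.

Write the quadratic form of $\frac12\E_{\gamma_t}\nabla^2\Psi$ as
\[
\phi^*\Theta\phi+\Re(\phi^\top\Theta'\phi),
\]
with $\Theta$ Hermitian and $\Theta'$ symmetric. Both matrices are bounded, by \eqref{bounds}. We split $V=V_1+V_2+V_3$, where $V_1=2\Theta Rg$ and $V_2=2\overline{\Theta'Rg}$, and treat the three terms in turn.

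\emph{The term $V_1$ is small by the choice of the feedback.} Up to a constant, the quadratic form above is the projection of $\Psi$ on the second Wiener chaos. Since $\Psi$ is centered, $\E_{\gamma_t}[\Psi Q_{\mathsf S}]=\tr(\mathsf SB^{-1}\Theta B^{-1})$ for every Hermitian $\mathsf S$. On the other hand, the definition of $\Psi$ and Lemma \ref{mean} give
\[
\E_{\gamma_t}[\Psi Q_{\mathsf S}]=\E_{\gamma_t}\mathcal L_tQ_{\mathsf S}-\partial_t\E_{\gamma_t}Q_{\mathsf S}=\tr\Big(\mathsf S\big(\mathsf F-(\partial_t+\mathcal D)(B^{-1})\big)\Big).
\]
Hence $B^{-1}\Theta B^{-1}\sim F-F=0$ by \eqref{B}. Therefore $\eps^d\E|V_1|^2=4\|\Theta R\|_\eps^2\to0$.

\emph{The term $V_2$ oscillates.} Write $V_2=K\bar g$, with $\|K\|\le C$. Since $\Omega$ is real, $\mathcal U_sV_2=U_{-s}KU_{-s}\bar g$. In the Fourier basis, averaging in $s$ multiplies the block $(k,k')$ of $K$ by $\tau^{-1}\int_0^\tau e^{is(\omega(k)+\omega(k'))}ds$. The rows of $K$ are bounded in $\ell^2$, so
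\[
\limsup_{\eps\to0}\ \eps^d\,\E\Big|\frac1\tau\int_0^\tau\mathcal U_sV_2\,ds\Big|^2\le C\int_{\T^d}\min\Big(1,\frac2{\tau\omega(k)}\Big)^2dk.
\]
This tends to $0$ as $\tau\to\infty$.

\emph{The term $V_3$ disperses.} The adjoint of the map $\phi\mapsto\sqrt2\Im H_j\phi$ is $y\mapsto\sqrt2\,iH_j^*y$. Hence $V_3=\sqrt2\,i\sum_jH_j^*y_j$, where the block $n$ of $y_j$ is
\[
y_{n,j}(\xi)=\nabla_\xi G_{n,j}(\xi)-\E_{\gamma_t}[\nabla_\xi^2G_{n,j}]\,\xi,\qquad\text{evaluated at }\xi=\xi_{n,j}(Rg).
\]
This function is odd, so it has mean zero. Its derivative has mean zero by construction. Its second derivatives are uniformly bounded.

Let $\xi=\xi_{n,j}(Rg)$ and $\xi'=\xi_{n',j'}(RU_sg)$. Their cross-covariance is
\[
\mathsf c=\Re(H_jRU_{-s}RH_{j'}^*)_{nn'}.
\]
Keep the two marginal laws, replace $\mathsf c$ by $\theta\mathsf c$ with $0\le\theta\le1$, and consider $\E[y_{n,j}(\xi)y_{n',j'}(\xi')^\top]$ as a function of $\theta$. By Gaussian interpolation, each derivative in $\theta$ produces one factor $\mathsf c$ and differentiates each of the two functions once. So this function and its first derivative vanish at $\theta=0$, and its second derivative is $O(|\mathsf c|^2)$. Its value at $\theta=1$ is thus $O(|\mathsf c|^2)$. It follows that
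\[
\big|\E\langle V_3,\mathcal U_sV_3\rangle\big|\le C\sum_{j,j'}\sum_{n,n'}\big|(H_jU_{-s}H_{j'}^*)_{nn'}\big|\,\big|(H_jRU_{-s}RH_{j'}^*)_{nn'}\big|^2.
\]
By H\"older's inequality and Lemma \ref{calc}(d),
\[
\lim_{s\to\infty}\limsup_{\eps\to0}\ \eps^d\big|\E\langle V_3,\mathcal U_sV_3\rangle\big|=0.
\]
Finally, $\eps^d\E|V_3|^2\le C$, and
\[
\E\Big|\frac1\tau\int_0^\tau\mathcal U_sV_3\,ds\Big|^2\le\frac2\tau\int_0^\tau\big|\E\langle V_3,\mathcal U_sV_3\rangle\big|\,ds.
\]
The reverse Fatou lemma completes the proof.
\end{proof}

\subsubsection{Conclusion}
We combine \eqref{yau}, \eqref{average}, \eqref{taylor} and the first part of Lemma \ref{gauss}. Gronwall's inequality gives
\[
\sup_{t\le T}\eps^d\mathcal H(t)\le C\Big(\tau\eps+\int_0^T\eps^d\,\E_{\gamma_t}|\nabla\bar\Psi_t|^2dt\Big).
\]
By \eqref{bounds}, the integrand is bounded uniformly in $t$, $\eps$ and $\tau$. We let $\eps\to0$ and then $\tau\to\infty$, and use the second part of Lemma \ref{gauss}. Thus $\eps^d\mathcal H(t)\to0$, and \eqref{goal} follows from \eqref{tal}.

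It remains to compute the mean intensity. The function $M_j^2$ is Lipschitz in $\xi$, so by \eqref{goal} the limit of $\eps^d\sum_n\E u_{n,j}$ may be computed under $\gamma_t$. As in the proof of Lemma \ref{mean}, we may then replace the covariance of $\xi_{n,j}$ by $\Sigma_j(t,\eps n)$. By \eqref{moments}, the limit is $\delta$. \qed

\subsection{Proof of Theorem \ref{nec}}
In Lemma \ref{limits} we now have $\mu_t=W(t)\,dx\,dk$. The left-hand side of \eqref{weak} is then $\int_0^T\langle S,F\rangle dt$. The choice $S=\varphi(t,x)I$ gives \ref{F1}.

For a general $S$ we use \eqref{apriori}. The maximum in its first term is at most
\[
C\int|k|^2|S(t,\eps n,k)|\,dk+o(1).
\]
The measures $\eps^d\sum_n\E|\phi_n(t)|^2\delta_{\eps n}$ converge weakly to the bounded density $\int\tr W\,dk$. For the second term, the product rule for smooth symbols and \eqref{achieve} give
\[
\lim_{\eps\to0}\eps^d\,\E|\nabla^\Lambda\mathsf S\phi(t)|^2=\sum_c\iint|e^{2\pi ik_c}-1|^2\tr(S^2W)\,dx\,dk.
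\]
By the Cauchy--Schwarz inequality,
\[
\Big|\int_0^T\langle S,F\rangle dt\Big|\le C\big\||k|S\big\|_{L^2([0,T]\times\T^d\times\T^d)},
\]
with $C$ independent of $S$. By duality, $F/|k|\in L^2$. \qed

\subsection{Proof of Theorem \ref{reach}}
Clearly (i) implies (ii).

\subsubsection{Proof that (ii) implies (iii)}
Since $\T^d\times T\mathcal V$ is compact, (iii) is preserved by weak limits. We may thus assume that $\mu=\mu_T$, with $\mu_t$ as in Lemma \ref{limits}. Let $\rho_t$ and $\jmath_t$ be the $x$-marginals of $\tr\mu_t$ and of $v\tr\mu_t$. By that lemma, $\partial_t\rho+\operatorname{div}\jmath=0$.

Convolve both measures in $x$ with the heat kernel. The quotient of the smoothed $\jmath_t$ by the smoothed $\rho_t$ is continuous in $t$, smooth in $x$, and takes values in $\mathcal V$. Its flow carries the smoothed $\rho_0$ to the smoothed $\rho_T$, with displacements in $T\mathcal V$. Removing the smoothing gives (iii), again by compactness.

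\subsubsection{Proof that (iii) implies (i)}
We first simplify the target. Let $\mathcal P$ be the set of positive semidefinite matrices of trace $1$. Write $\mu=P\tr\mu$ with $P(x,k)\in\mathcal P$, and glue $\tr\mu$ to the measure in (iii) along the final position. This gives a measure $\varpi$ on $\T^d\times(T\mathcal V\times\T^d\times\mathcal P)$, with first marginal $\rho_0\,dx$, such that
\[
\mu=\int P\,\delta_{(x+y,k)}\ \varpi(dx,dy,dk,dP).
\]
Partition the compact second factor into finitely many small cells, and pick a point $(y_l,k_l,P_l)$ in cell $l$. The part of $\varpi$ over this cell has first marginal $p_l\rho_0\,dx$, where $p_l\ge0$ and $\sum_lp_l=1$. We mollify the $p_l$. Thus $\mu$ is a weak limit of measures
\begin{equation}\label{simple}
\sum_l(p_l\rho_0)(x-y_l)\,dx\ P_l\,\delta_{k_l}(dk),
\end{equation}
where $(p_l)$ is a smooth partition of unity. It suffices to approximate such a measure.

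Let $m_l(t,k)$ be smooth probability densities in $k$, which vanish on a fixed neighborhood of $k=0$. Put $v_l(t)=\int v\,m_l\,dk$. We can choose them so that $\tilde y_l=\int_0^Tv_l\,dt$ is as close as we like to $y_l$, and $m_l(T)$ is as close as we like to $\delta_{k_l}$. To do so, approximate $y_l$ by a finite sum $\sum_it_iv(k^i)$, with $k^i\neq0$, $t_i>0$ and $\sum_it_i=T$. Let $m_l$ be a narrow bump at $k^i$ during a time close to $t_i$. Pass from one bump to the next by fast convex interpolation, and end with a bump near $k_l$.

We now drain the initial energy quickly into these beams. For $\kappa>0$, put
\[
W^\kappa(t,x,k)=e^{-\kappa t|k|}W_0(x-tv(k),k),\qquad s^\kappa(t,x)=\int\kappa|k|\tr W^\kappa\,dk.
\]
Let $\varrho_l\ge0$ be the smooth solution of
\[
\partial_t\varrho_l+v_l(t)\cdot\nabla_x\varrho_l=p_ls^\kappa,\qquad\varrho_l(0)=0.
\]
Then $W=W^\kappa+\sum_l\varrho_lm_lP_l$ is a profile with $W(0)=W_0$. Its collision term is
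\[
F=-\kappa|k|W^\kappa+\sum_l\big((\partial_t\varrho_l+v\cdot\nabla_x\varrho_l)m_l+\varrho_l\partial_tm_l\big)P_l.
\]
It satisfies \ref{F2}, and $\int\tr F\,dk=-s^\kappa+\sum_lp_ls^\kappa=0$. By Theorem \ref{main}, $W(T)$ is reached by a nearest-neighbor feedback.

As $\kappa\to\infty$, the measure $s^\kappa\,dt\,dx$ tends weakly to $\delta_0(dt)\rho_0\,dx$, and $W^\kappa(T)\to0$ in $L^1$. So $W(T)$ tends weakly to $\sum_l(p_l\rho_0)(x-\tilde y_l)m_l(T,k)P_l$. This is as close as we like to \eqref{simple}. \qed

\subsection{Proof of Proposition \ref{kernels}}
Let $\mathcal C$ be the operator in \eqref{col}. Both $\mathcal C$ and $|k|^{-1}\mathcal C$ are bounded on the bounded continuous matrix functions of $k\ne0$. The $p$-th Fourier coefficient of $W$ in $x$ evolves under the bounded generator $-2\pi ip\cdot v+\mathcal C$. The group that it generates has norm at most $e^{C|t|}$, uniformly in $p$. Hence $W\in\sS$, and \ref{F2} holds. Condition \ref{F1} follows from Fubini's theorem.

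The lower bound holds for small $T$ because $\partial_tW$ is bounded. If $\mathcal K\ge0$, the gain term preserves positivity, and Duhamel's formula gives $W(t)\ge ce^{-Ct}I$. \qed

\appendix
\section{Example: a heat current from equilibrium}
Let $d=1$ and $T<1$, and take
\[
W(t,k)=1+t\sin2\pi k,\qquad F=\sin2\pi k.
\]
The chain starts in the Gibbs state of temperature $1$, and its energy density stays uniform. For the nearest-neighbor coupling, $v(k)$ has the sign of $\sin2\pi k$. The energy current $\int vW\,dk$ then grows linearly in $t$.

In \eqref{reduced} we may take $\Delta=0$ and $\tilde f=(i/\sqrt2,0)^\top$, and then $\Gamma=I$. At $t=0$ we have $B=I$, and the measurements are
\[
Y_n=X_n-\big((\Omega\beta)_n/\sqrt2,\ 0\big)^\top,\qquad Z_n=X_n.
\]
The factor $e^{\ell\cdot\zeta}$ in \eqref{u} equals $e^{-\iota_n}$, where
\[
\iota_n=\tfrac12(\Omega\beta)_n(\alpha_{n+1}-\alpha_{n-1}),\qquad\sum_n\iota_n=Q_{\Op(\sin2\pi k)}.
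\]
So the controller reads the local density $\iota_n$ of the quantity that it wants to increase, and it favors the exchanges where this density is negative. The noise then erases unfavorable fluctuations faster than favorable ones.

\end{document}
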